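# Predictive Tests, Subspace Libraries, and the Sample Complexity of Independence Testing with Fixed Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

How many observations are needed to detect dependence? Minimax theory answers this question for particular classes of alternatives, with a separate lower bound construction for each. Predictive tests, which compare a fitted model with an uninformed baseline on held-out data, have been shown to be optimal in the same case-by-case way.

We give one answer for all classes of alternatives whose density ratio to a fixed null law is bounded. The answer is geometric. It is the least sample size at which a weighted list of linear subspaces, a *library*, captures enough of every alternative to pay for the dimension of a subspace and for its selection. This quantity is the classical upper bound for testing by model selection. We prove that it is also a lower bound for every test, up to a factor $\exp(O(\log^{2/3}n))$ when the ratio bound is constant.

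Consequently, selecting among orthogonal series predictors by held-out log-loss attains the optimal exponent of the sample size for every such class. The result covers goodness-of-fit testing, independence testing with fixed marginals, and conditional independence testing with a fixed feature law and a known baseline. It makes no claim about running time.

The main tool is a dimension-free inequality for convex functions of a Gaussian vector, which controls every Hermite coefficient of order at least two through the mean and the mean square of the Hessian.

## 1. Introduction

### 1.1 Setting: the cost of detecting dependence

Burkart and Király [6] characterize dependence by predictability. A label $Y$ depends on $X$ given $Z$ exactly when, for a suitable loss, some predictor using $X$ beats the best predictor that ignores it. Their test fits several learners, selects or combines them, and compares the result with a baseline on held-out data.

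The characterization concerns population quantities, so it leaves two questions open.

- **Sample complexity.** Given a class of dependencies, how many observations does the best test need?
- **Choice of learners.** Which learners must a predictive test try in order to compete with that test?

One might expect no common answer. Some classes call for chi-squared statistics and others for scans. Still others seem to call for statistics of higher order, such as counts of triangles or of violated parities.

### 1.2 Testing by model selection

Describe an alternative by its density $1+f$ with respect to a fixed null law $P_0$. Choose subspaces $V_j$ of $L^2(P_0)$ and selection costs $H_j\ge1$ with $\sum_je^{-H_j}\le1$. Testing each subspace at a level proportional to $e^{-H_j}$ detects $f$ once, up to constants,

$$n\,\|\Pi_{V_j}f\|^2\ \ge\ \sqrt{H_j\dim V_j}+H_j\qquad\text{for some }j. \tag{1}$$

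Let $n_{\rm lib}$ be the least $n$ at which a single choice of subspaces and costs satisfies (1) for the whole class. Let $n_{\rm test}$ be the minimax sample complexity at error probabilities $1/3$. We prove that every class with $1+f\le B$ satisfies

$$\frac{n_{\rm test}}{CB}\ \le\ n_{\rm lib}\ \le\ n_{\rm test}\,\exp\!\big(C\log^{2/3}(2Bn_{\rm test})\big),$$

where $C$ is universal. The class need not be convex, smooth, symmetric or finite-dimensional.

### 1.3 Principal contributions

- We determine the sample complexity, up to the displayed factors, for every class with a fixed null law and bounded density ratio (Theorem 1). The new part is the right-hand inequality. It shows that statistics of higher order never improve on model selection by a power of $n$.
- We give a held-out loss comparison with finite-sample level that attains the left-hand inequality (Algorithm 1).
- We prove a dimension-free inequality for the Hermite coefficients of smooth convex functions (Theorem 2).
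- We obtain a general lower bound for Gaussian signal detection (Theorem 3). It yields the same characterization for arbitrary bounded sets of Gaussian means (Corollary 6.3).

### 1.4 Paper overview

Section 2 reviews earlier work. Section 3 states the main theorem and analyses the predictive test. Sections 4 to 6 prove the lower bound, and Section 7 discusses its scope. The appendix contains a covering argument.

## 2. Minimax independence testing

### 2.1 The state of the art

**Rates for particular classes.** Detection rates are known for smoothness classes, ellipsoids and sparse vectors [3, 14], and for independence under smoothness assumptions [5]. Kolmogorov widths describe the Gaussian problem for ellipses [32] and for quadratically convex orthosymmetric constraints [26]. For families of subsets, Addario-Berry et al. [1] give general upper and lower bounds and match them in examples.

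**Testing by model selection.** Sufficient conditions of the form (1) come from the work of Spokoiny [29], Baraud, Huet and Laurent [2], and Fromont and Laurent [10]. Our upper bound is a predictive variant of theirs.

**Predictive tests.** Kim et al. [15] prove rate optimality of classification accuracy in Gaussian models. Gerber, Han and Polyanskiy [11] prove optimality or near-optimality for discrete distributions, smooth densities and Gaussian sequences. Kothari and Livni [17] turn a refutation algorithm into a learner at polynomial cost. Their learner calls the given algorithm, so the reduction does not say which classes are easy to test.

**Abstract criteria.** Testability is equivalent to separation of suitably closed convex hulls of the laws of the sample; see Larsson, Ruf and Ramdas [18] for the general statement. Using this criterion requires control of mixtures of $n$-fold products. For conditional independence some restriction of the null is unavoidable, by Shah and Peters [28]. We assume that the baseline conditional law is known.

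### 2.2 What is missing

To our knowledge, none of these results determines the sample complexity of an arbitrary bounded class from its geometry, even at the level of exponents. The usual lower bound chooses a prior and controls all moments of the overlap $\langle f,f'\rangle$ of two independent draws. Failure of (1), however, gives information only about quadratic forms in one draw. The task is to deduce that all other statistics fail too.

### 2.3 Precursors of the proof

The duality between covers and spread measures is due to Talagrand [30]; see also [9]. Resampling from a posterior is used in that setting by Mossel et al. [25]. Our Gaussian computations use the I-MMSE identity [12] and stochastic localization [8].

Theorem 2 resembles the theorem of Benjamini, Kalai and Schramm [4], by which a monotone Boolean function with little weight at level one is noise sensitive. The analogy between monotonicity and convexity is developed in [7]. Lemma 4.1 is modelled on the pendant pairs of Mader [23] and Queyranne [27]. Its estimate for crossing cuts is related to the operator inequality of Lin, Kim and Hsieh [21].

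## 3. Predictive testing with a library

### 3.1 Mathematical setting

We observe independent copies of $W=(X,Y,Z)$, with values in standard Borel spaces. Fix a feature law $\mu(dx,dz)$ and a baseline $p_0(dy\mid z)$, and put $P_0=\mu\,p_0$. In this section, norms and inner products are those of $L^2(P_0)$.

**Definition 3.1.** Let $B\ge1$. A *$B$-bounded class* is a nonempty set $\mathcal A$ of measurable functions $f$ such that

$$0\le1+f\le B,\qquad \int f(x,y,z)\,p_0(dy\mid z)=0\quad\mu\text{-a.e.}$$

Write $P_f=(1+f)P_0$. The *sample complexity* $n_{\rm test}(\mathcal A)$ is the least $n$ for which some test rejects with probability at most $1/3$ under $P_0^n$ and at least $2/3$ under every $P_f^n$, $f\in\mathcal A$.

Note that $|f|\le B$ and $\|f\|^2\le B$.

**Remark 3.2.** If $P_f$ and $P_0$ have the same $(Y,Z)$-marginal, then $f\ne0$ exactly when $X$ and $Y$ are dependent given $Z$. Constant $Z$ gives marginal independence testing. Constant $X$ and $Z$ give general goodness-of-fit testing. In classification with baseline class probabilities at least $1/B$, the bound on $1+f$ holds automatically.

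### 3.2 Libraries

Put $\tau(D,H)=\sqrt{DH}+H$, and let $\Pi_V$ denote orthogonal projection onto $V$.

**Definition 3.3.** A *library* in a Hilbert space is a finite list of nonzero finite-dimensional subspaces $V_j$ and numbers $H_j\ge1$ with $\sum_je^{-H_j}\le1$. It *captures $\mathcal A$ at $n$* if each $f\in\mathcal A$ satisfies

$$n\|\Pi_{V_j}f\|^2\ge\tau(\dim V_j,H_j)\quad\text{for some }j.$$

The least integer $n$ at which some library captures $\mathcal A$ is $n_{\rm lib}(\mathcal A)$.

For example, one subspace of dimension $D$ on which every $f$ has a projection of norm at least $\varepsilon$ gives $n_{\rm lib}\le\lceil2\sqrt D/\varepsilon^2\rceil$. For $M\ge3$ alternatives of norm at least $\varepsilon$, the lines they span give $n_{\rm lib}\le\lceil2\log M/\varepsilon^2\rceil$.

**Theorem 1.** *There is a universal constant $C$ such that, for every $P_0$ and every $B$-bounded class:*

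1. *$n_{\rm test}\le CB\,n_{\rm lib}$, and Algorithm 1 achieves this bound;*
2. *$n_{\rm lib}\le n_{\rm test}\exp\big(C\log^{2/3}(2Bn_{\rm test})\big)$.*

In particular, $\log n_{\rm lib}/\log n_{\rm test}\to1$ along any sequence of problems in which $B$ stays bounded and $n_{\rm test}$ is finite and tends to infinity. We prove the first statement now and the second in Section 6.

### 3.3 Testing through comparison with the baseline

**Algorithm 1 (library test).** The input is a library, an integer $n$, a level $\alpha$, and independent training and test samples of size $m$ each. For each $j$:

1. Take an orthonormal basis $(e_l)$ of $V_j$. On the training sample, fit
$$\hat f_j=\sum_l\Big(\frac1m\sum_{i=1}^me_l(W_i)-\mathbb E_{P_0}e_l\Big)e_l.$$
2. Put $s_j=\sqrt{H_j/n}/(40B)$. Let $g_j$ be $s_j\hat f_j/\|\hat f_j\|$ clipped to $[-\frac14,\frac14]$, or zero if $\hat f_j=0$.
3. Put $\zeta_j(x,y,z)=g_j(x,y,z)-\int g_j(x,y',z)\,p_0(dy'\mid z)$. The fitted predictor of $Y$ is the conditional law $(1+\zeta_j)p_0$.
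4. On the test sample, compute its log-loss gain over the baseline, $\Gamma_j=\sum_i\log(1+\zeta_j(W_i^*))$.

Reject if $\Gamma_j\ge H_j+\log(1/\alpha)$ for some $j$.

**Proposition 3.4.** *Let $\alpha,\beta\in(0,1)$.*

1. *Algorithm 1 has level $\alpha$ under every law with $Y\mid(X,Z)\sim p_0(\cdot\mid Z)$.*
2. *Suppose the library captures $\mathcal A$ at $n$, and $m\ge5000Bn(1/\beta+\log(1/\alpha))$. Then the power is at least $1-\beta$ throughout $\mathcal A$.*

*Proof.* Under such a null law, $e^{\Gamma_j}$ has mean one given the training sample. Markov's inequality and a union bound prove the first claim.

Fix $f\in\mathcal A$ and an index that captures it, which we drop from the notation. Put
$$D=\dim V,\qquad a=\|\Pi_Vf\|^2,\qquad r=\sqrt{H/n},\qquad\eta=Bn/m.$$
The error $\hat f-\Pi_Vf$ is centred and has variance at most $B/m$ in every unit direction. Since $na\ge1$, the inequalities of Chebyshev and Markov show that, with probability at least $1-5\eta$,
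$$\langle\hat f,f\rangle\ge a/2,\qquad\|\hat f\|\le\sqrt a+\sqrt{D/n}\le2a/r.$$
The last step uses $na\ge H$ and $na\ge\sqrt{DH}$. Condition on such a training sample.

Clipping changes a number $v$ by at most $v^2$. Hence
$$\mathbb E_{P_f}\zeta=\langle g,f\rangle\ge sr/4-Bs^2,\qquad\mathbb E_{P_f}\zeta^2\le4Bs^2.$$
Since $|\zeta|\le\frac12$, we have $\log(1+\zeta)\ge\zeta-\zeta^2$ and $|\log(1+\zeta)|\le2|\zeta|$. With $s=r/(40B)$, it follows that $\Gamma$ has mean at least $H/(320\eta)$ and variance at most $H/(100\eta)$.

The rejection threshold is at most $H/(640\eta)$. By Chebyshev's inequality it is missed with probability at most $4096\eta$. The total failure probability is at most $4101\eta\le\beta$. ∎

Taking $\alpha=\beta=1/3$ proves Theorem 1(1).

**Remark 3.5.** For marginal independence, the level need not depend on knowledge of $p_0$. Replace the integral in step 3 by $g_j(X_i^*,\tilde Y_i)$, where $\tilde Y_i$ is the label of a further independent observation. The level is then $\alpha$ under every product law. The power proof is unchanged for alternatives with label marginal $p_0$.

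## 4. Convex functions of Gaussian noise

From now on, $\|\cdot\|$ denotes the Hilbert norm, which for matrices and tensors is the Frobenius norm. The letter $G$ denotes a standard Gaussian vector.

**Theorem 2.** *Let $F:\mathbb R^N\to\mathbb R$ be smooth and convex, with bounded derivatives of every positive order. For all $k\ge2$,*
$$\|\mathbb E\nabla^kF(G)\|^2\ \le\ 2^{6k^2}\,\|\mathbb E\nabla^2F(G)\|\,\big(\mathbb E\|\nabla^2F(G)\|^2\big)^{1/2}.$$

The proof combines positivity of the Hessian with symmetry of higher derivatives. Symmetry lets us regard any two positions of $\nabla^kF$ as the Hessian indices. We first show how to choose them.

### 4.1 Choosing two positions of a tensor

Consider tensors in a product $E_0\otimes E_1\otimes\dots\otimes E_k$ of finite-dimensional Euclidean spaces. Position $0$, the *root*, is needed only for the induction.

For a set $J$ of positions, let $S_J$ be the tensor $S$ arranged as a matrix, with rows indexed by the positions in $J$ and columns by the rest. Write $\|S\|_J$ for its operator norm. This norm is unchanged if $J$ is replaced by its complement. An operator on some positions acts as the identity on the others.

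We use the following *contraction rule*. Contract two tensors along some common positions, and divide the remaining positions into inputs and outputs. The operator norm of the result is at most the product of two operator norms: that of the first tensor with the common positions as outputs, and that of the second with them as inputs. Indeed, the result is the composition of these two operators, each tensored with an identity.

**Lemma 4.1.** *Let $k\ge2$ and let $T$ be a tensor. There are distinct $b,c\in\{1,\dots,k\}$, a tensor $S$, and a positive semidefinite operator $M$ on $E_b$ with $\|M\|=1$, such that:*

1. *$\|S\|_J\le1$ whenever $J$ contains exactly one of $b,c$;*
2. *$\langle T,MS\rangle\ge2^{-2k^2}\|T\|$.*

*Proof.* We may assume $T\neq0$, and use induction on $k$. Let $\mathcal J$ consist of the nonempty proper subsets of $\{1,\dots,k\}$, and put $\kappa=2^k$. Let $L$ maximize $\langle T,L\rangle$ subject to
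$$\|L\|_J\le\kappa^{|J|}\qquad(J\in\mathcal J).$$

*Step 1: a decomposition of $T$.* Zero is strictly feasible. Therefore $T=\sum_{J\in\mathcal J}T^J$, where $T^J$ lies in the normal cone of constraint $J$ at $L$. Discard the zero terms. The subdifferential of the operator norm [31] gives
$$(T^J)_J=U_J\Sigma_J\tilde U_J^\top,\qquad\Sigma_J\succeq0,$$
where the columns of $U_J$ and $\tilde U_J$ are matching orthonormal left and right singular vectors of $L_J$ with singular value $\kappa^{|J|}$.

It follows that $T^J=M_JL$, where $M_J=\kappa^{-|J|}U_J\Sigma_JU_J^\top$ is positive semidefinite and acts on $J$. In the same way, $T^J$ is obtained from $L$ by a positive semidefinite operator acting on the complement of $J$. Moreover $\|T^J\|=\kappa^{|J|}\|M_J\|$.

Regard $U_J$ and $\tilde U_J$ as tensors, with the column index as an extra position. Each is $\kappa^{-|J|}L$ contracted with an isometry on one side. For nonempty $I$, this gives
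$$\|U_J\|_I\le\kappa^{|I|-|J|}\ \text{ if }I\subsetneq J,\qquad\|\tilde U_J\|_I\le\kappa^{|I|-|J|}\ \text{ if }I\subseteq\{1,\dots,k\}\setminus J. \tag{2}$$

*Step 2: the terms hardly cancel.* If $I,J\in\mathcal J$ are disjoint or nested, then $T^I$ and $T^J$ arise from $L$ by positive semidefinite operators on disjoint sets of positions. Hence $\langle T^I,T^J\rangle\ge0$.

Otherwise $I\setminus J$, $I\cap J$ and $J\setminus I$ are all nonempty. The contraction rule along $I\cap J$, together with (2), gives
$$\big\|(U_I^\top\otimes\mathrm{Id}_{J\setminus I})(\mathrm{Id}_{I\setminus J}\otimes U_J)\big\|_{\rm op}\le\|U_I\|_{I\setminus J}\,\|U_J\|_{J\setminus I}\le\kappa^{-2}.$$
The tensors $T^I$ and $T^J$ lie in the ranges of $U_I\otimes\mathrm{Id}$ and $U_J\otimes\mathrm{Id}$. Thus $|\langle T^I,T^J\rangle|\le\kappa^{-2}\|T^I\|\|T^J\|$.

Fix $J$ with $\|T^J\|$ maximal. There are fewer than $2^k$ terms, so
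$$\frac{\langle T,T^J\rangle}{\|T^J\|}\ \ge\ (1-2^k\kappa^{-2})\|T^J\|\ \ge\ 2^{-k-1}\|T\|. \tag{3}$$

*Step 3: the case $J=\{b\}$.* This case always occurs when $k=2$. Take any $c\in\{1,\dots,k\}\setminus\{b\}$, and put $M=M_J/\|M_J\|$ and $S=\kappa^{1-k}L$. If a cut separates $b$ from $c$, its side without the root belongs to $\mathcal J$. This proves the first property. By (3),
$$\langle T,MS\rangle\ge\kappa^{2-k}2^{-k-1}\|T\|\ge2^{-2k^2}\|T\|.$$

*Step 4: the case $j=|J|\ge2$.* Let $T'=T_J\tilde U_J$, a tensor with positions $J$ and with the column index as its root. By (3), $\|T'\|\ge2^{-k-1}\|T\|$. Since $j<k$, induction provides $b,c\in J$, $M$ and $S'$ for $T'$. Define $S''$ by $S''_J=S'_J\tilde U_J^\top$. Then
$$\langle T,MS''\rangle=\langle T',MS'\rangle\ge2^{-2j^2-k-1}\|T\|.$$

Let $I\subseteq\{1,\dots,k\}$ contain exactly one of $b,c$. If $I\subseteq J$, then $\|S''\|_I=\|S'\|_I\le1$. Otherwise the contraction rule and (2) give
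$$\|S''\|_I\le\|S'\|_{J\setminus I}\,\|\tilde U_J\|_{I\setminus J}\le\kappa^{k-j}.$$
Put $S=\kappa^{j-k}S''$. Both properties follow, because $2j^2+k+1+k(k-j)\le2k^2$ for $j<k$. ∎

### 4.2 A fourth moment bound

Now take $E_0=\mathbb R$ and $E_1=\dots=E_k=\mathbb R^N$.

**Lemma 4.2.** *Let $b,c,S,M$ be as in Lemma 4.1. Contract $M^{1/2}S$ with independent standard Gaussian vectors in the $k-2$ positions other than $b,c$. Call the resulting matrix $\Xi$, with rows indexed by position $b$. Then $\mathbb E\|\Xi^\top\Xi\|^2\le3^{k-2}$.*

*Proof.* Write $O=M^{1/2}S$. The quantity $\|\Xi^\top\Xi\|^2$ involves four copies of $O$. Position $b$ pairs the copies as $(12)(34)$, and position $c$ pairs them differently. By Wick's formula, the expectation is a sum of $3^{k-2}$ complete contractions, one for each choice of pairings at the other positions.

Fix one term. Let $J$ be the set of positions paired as $(12)(34)$, so that $b\in J$ and $c\notin J$. Contract these positions first. What remains is the inner product of $O_J^\top O_J$ with a rearrangement of its own entries, which is at most $\|O_J^\top O_J\|^2$. Put $\sigma=S_JS_J^\top\preceq\mathrm{Id}$. Then
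$$\|O_J^\top O_J\|^2=\operatorname{tr}(M\sigma M\sigma)\le\operatorname{tr}(M\sigma M)=\|MS\|^2\le\|M\|^2\|S\|_{\{b\}}^2\le1.\qquad∎$$

### 4.3 Proof of Theorem 2

For $k=2$ use Jensen's inequality. Otherwise put $m=k-2$, and apply Lemma 4.1 to $T=\mathbb E\nabla^kF(G)$. Write $G=(G_1+\dots+G_m)/\sqrt m$, where the $G_i$ are the Gaussian vectors defining $\Xi$. Put $A=\nabla^2F(G)$.

Integrate by parts once in each $G_i$. Since $T$ is symmetric,
$$\langle T,MS\rangle=m^{m/2}\,\mathbb E\langle A,M^{1/2}\Xi\rangle.$$
Since $A\succeq0$, we may write $\langle A,M^{1/2}\Xi\rangle=\langle M^{1/2}A^{1/2},\Xi A^{1/2}\rangle$. Cauchy–Schwarz and Lemma 4.2 give
$$\big(\mathbb E\langle A,M^{1/2}\Xi\rangle\big)^2\le\langle\mathbb EA,M\rangle\ \mathbb E\langle A,\Xi^\top\Xi\rangle\le3^{m/2}\,\|\mathbb EA\|\,(\mathbb E\|A\|^2)^{1/2}.$$
The theorem follows from $\|T\|\le2^{2k^2}\langle T,MS\rangle$ and $m^m3^{m/2}\le2^{2k^2}$. ∎

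## 5. Spread signals are undetectable

Let $R_0$ be a sufficiently large universal constant. Throughout this section, $R\ge R_0$.

**Definition 5.1.** A finitely supported law $\pi$ on the ball of radius $R$ about the origin is *$R$-spread* if, for every nonzero finite-dimensional subspace $V$ and every integer $H\ge1$,
$$\pi\{\theta:\|\Pi_V\theta\|^2\ge\tau(\dim V,H)\}\le R^9e^{-H}.$$

Identify the span of the support with $\mathbb R^N$. For independent $\theta\sim\pi$ and $G$, put
$$\xi_t=t\theta+\sqrt t\,G,\qquad K(t)=\mathrm{KL}\big(\text{law of }\xi_t\ \|\ \mathcal N(0,t\,\mathrm{Id})\big).$$

**Theorem 3.** *There is a universal $C$ such that every $R$-spread law satisfies $K(t)\le1/10$ for $0<t\le\exp(-C\log^{2/3}R)$.*

The proof expands the posterior mean in Hermite polynomials of the noise. Spread controls levels zero and one. Theorem 2 then controls the other low levels, and decreasing $t$ damps the high ones.

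### 5.1 The Gaussian channel

The logarithm of the likelihood ratio is the convex function
$$F_t(y)=\log\int e^{\langle y,\theta\rangle-t\|\theta\|^2/2}\,\pi(d\theta).$$
Its derivatives of positive order are bounded. The posterior mean and covariance are $a_t=\nabla F_t(\xi_t)$ and $A_t=\nabla^2F_t(\xi_t)$. Put $q(t)=\mathbb E\|a_t\|^2\le R^2$.

We use the following standard facts [8, 12]. When $\xi_t-t\theta$ is realized as a Brownian motion, $a_t$ is a martingale in the filtration of $\xi$, and
$$K'(t)=\tfrac12q(t),\qquad q'(t)=\mathbb E\|A_t\|^2. \tag{4}$$
In particular $q$ and $K$ are nondecreasing, and $K(t)\le tq(t)/2$.

**Lemma 5.2.** *Let $\tilde\theta$ have an $R$-spread law $\pi$, and let the subspace $V$ be a measurable function of a random variable $U$. Suppose $\Delta\ge I(\tilde\theta;U)+12\log R$, where $I$ is mutual information. Then*
$$\mathbb E\|\Pi_V\tilde\theta\|^2\le\sqrt{\Delta\,\mathbb E\dim V}+\Delta.$$

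*Proof.* Let $h(x,V)$ be the largest integer $h\ge0$ with $\|\Pi_Vx\|^2\ge\tau(\dim V,h)$. On the support of $\pi$ we have $h\le R^2$. For fixed $V$, spread therefore gives $\int e^{h(x,V)}\pi(dx)\le1+R^{11}$. The variational formula for relative entropy yields
$$\mathbb Eh(\tilde\theta,V)+1\le I(\tilde\theta;U)+\log(1+R^{11})+1\le\Delta.$$
Now use $\|\Pi_V\tilde\theta\|^2\le\tau(\dim V,h+1)$ and Cauchy–Schwarz. ∎

### 5.2 Two observations of the same signal

Fix $t\in(0,1)$, and put
$$Q=q(2t)+tq'(t)+\frac{12\log R}{t}.$$
For fixed $\theta$, the function $\Phi_\theta(g)=t^{-1/2}F_t(t\theta+\sqrt t\,g)$ is convex. At $g=G$ its gradient is $a_t$ and its Hessian is $\sqrt t\,A_t$. The Hermite weights of $a_t$, averaged over $\theta$, are
$$w_j=\frac1{j!}\,\mathbb E_\theta\big\|\mathbb E_G\nabla^{j+1}\Phi_\theta(G)\big\|^2,\qquad\sum_{j\ge0}w_j=q(t).$$

**Lemma 5.3.** *If $\pi$ is $R$-spread, then $w_0+w_1\le C\sqrt t\,(\log R)\,Q$.*

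*Proof.* Let $\xi,\xi'$ be two copies of $\xi_t$, independent given $\theta$. Write $a,A$ and $a',A'$ for their posterior means and covariances. Then
$$w_0=\mathbb E\langle a,a'\rangle,\qquad w_1=t\,\mathbb E\langle A,A'\rangle.$$

Draw $\tilde\theta$ from the posterior given $\xi$, using fresh randomness. It has law $\pi$. Given $(\xi,\xi')$, it has mean $a$ and second moment matrix $A+aa^\top$. By data processing,
$$I(\tilde\theta;\xi')\le I(\xi;\xi')\le K(2t)\le tq(2t).$$
For the middle inequality, mutual information is at most the divergence from any product law. The divergence of $(\xi,\xi')$ from pure noise is $K(2t)$, because $\xi+\xi'$ is sufficient. Hence Lemma 5.2 applies to subspaces determined by $\xi'$, with $\Delta=tQ\ge1$.

*Level zero.* Take $V$ to be the span of $a'$. Then
$$w_0=\mathbb E\langle\tilde\theta,a'\rangle\le\big(q(t)\,\mathbb E\|\Pi_V\tilde\theta\|^2\big)^{1/2}\le\sqrt{2t}\,Q.$$

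*Level one, small eigenvalues.* Let $\Pi_\lambda$ project onto the eigenvectors of $A'$ with eigenvalue greater than $\lambda$. We have $\mathbb E\|A'\|^2\le Q/t$ by (4), and $\operatorname{tr}A'\le R^2$. Therefore
$$\mathbb E\operatorname{rank}\Pi_\lambda\le\min\{Q/(t\lambda^2),\,R^2/\lambda\}.$$
Lemma 5.2 gives
$$\mathbb E\langle A,\Pi_\lambda\rangle+\mathbb E\|\Pi_\lambda a\|^2=\mathbb E\|\Pi_\lambda\tilde\theta\|^2\le\min\{Q/\lambda,\,R\sqrt{tQ/\lambda}\}+tQ. \tag{5}$$

Write $A'=\int_0^{1/t}\Pi_\lambda\,d\lambda+A'_+$, where $A'_+$ is the positive part of $A'-t^{-1}\mathrm{Id}$. Integrate (5), using the second term of the minimum for $\lambda\le R^{-2}$ and the first otherwise. Since $\sqrt{tQ}\le Q$,
$$t\,\mathbb E\langle A,A'-A'_+\rangle\le t\big(3+\log(R^2/t)\big)Q.$$

*Level one, large eigenvalues.* Put $\Pi=\Pi_{1/t}$ and $\bar A=\mathbb E[A\mid\theta]$. Let $G$ be the noise in $\xi$. Given $(\theta,\xi')$, integration by parts shows that $\Pi aG^\top$ has mean $\sqrt t\,\Pi\bar A$. Bessel's inequality and (5) give
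$$t\,\mathbb E\|\Pi\bar A\|^2\le\mathbb E\|\Pi a\|^2\le2tQ.$$
Since $A'_+=\Pi A'_+$ and $\|A'_+\|\le\|A'\|$, we obtain
$$t\,\mathbb E\langle A,A'_+\rangle=t\,\mathbb E\langle\Pi\bar A,A'_+\rangle\le t\sqrt{2Q}\sqrt{Q/t}=\sqrt{2t}\,Q.$$
Add the three bounds and use $t\log(1/t)\le\sqrt t$. ∎

### 5.3 Proof of Theorem 3

Apply Theorem 2 to $\Phi_\theta$, and average over $\theta$ by Cauchy–Schwarz. For $j\ge1$, Lemma 5.3 gives
$$w_j\le2^{6(j+1)^2}\sqrt{w_1\,tq'(t)}\le C\,2^{6(j+1)^2}t^{1/4}(\log R)\,Q.$$
The final bound also holds for $j=0$.

Conditioning on $(\theta,\xi_{t/2})$ multiplies the Hermite weight at level $j$ by $2^{-j}$. Conditioning on $\xi_{t/2}$ alone turns $a_t$ into $a_{t/2}$. By Jensen's inequality, for every integer $d\ge1$,
$$q(t/2)\le\sum_{j\ge0}2^{-j}w_j\le\big(Cd\,2^{6d^2}t^{1/4}\log R+2^{-d}\big)Q.$$

Take $d=\lceil C_1\log^{1/3}R\rceil$, with the universal constant $C_1$ large enough that $2^d\ge240\log R$. Take $t_0=2^{-C_2d^2}$, with $C_2$ universal and sufficiently large. Then
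$$q(t/2)\le2^{1-d}Q\qquad(0<t\le t_0). \tag{6}$$

Let $s\le t_0$. By the mean value theorem there is $t\in[s/4,s/2]$ with $q'(t)\le4q(s)/s$. For this $t$ we have $Q\le3q(s)+48(\log R)/s$. Put $u(s)=sq(s)$. Since $q(s/8)\le q(t/2)$, inequality (6) gives
$$u(s/8)\le2^{-d}\big(u(s)+12\log R\big).$$

Start from $u(t_0)\le R^2$ and iterate $m=\lceil3(\log_2R)/d\rceil$ times. At $t_*=8^{-m}t_0$ we obtain
$$u(t_*)\le R^{-1}+24\cdot2^{-d}\log R\le1/5.$$
Thus $K(t)\le1/10$ for $t\le t_*$. Finally, $\log(1/t_*)=O(d^2+m)=O(\log^{2/3}R)$. ∎

## 6. Testability implies capture by a library

### 6.1 Either a library or a spread law

**Lemma 6.1.** *Let $R\ge R_0$, and let $\mathcal S$ be a nonempty subset of the ball of radius $R$ about the origin of a Hilbert space. At least one of the following holds:*

1. *$\mathcal S$ supports an $R$-spread law;*
2. *there is a library such that each $x\in\mathcal S$ satisfies $2\|\Pi_{V_j}x\|^2\ge\tau(\dim V_j,H_j)$ for some $j$.*

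The proof, by linear programming duality and random rounding, is in Appendix A.

### 6.2 From Gaussian observations to samples

**Lemma 6.2.** *Let $f$ be drawn from a finitely supported law on a $B$-bounded class. Let $G$ be standard Gaussian on the span of its support. Then*
$$\mathrm{KL}(\mathbb EP_f^n\,\|\,P_0^n)\le\mathrm{KL}\big(\text{law of }\sqrt{2n}\,f+G\ \|\ \text{law of }G\big).$$

*Proof.* We replace the observations one at a time by conditionally independent copies of $\sqrt2f+G$. This is the chain rule argument familiar from the comparison of channels [16].

Condition on the other $n-1$ observations, of either kind, and let $\bar f$ be the posterior mean. In the chain rule, an original observation contributes
$$\mathrm{KL}(P_{\bar f}\|P_0)\le\chi^2(P_{\bar f}\|P_0)=\|\bar f\|^2.$$
Its replacement has conditional mean $\sqrt2\bar f$. A law with mean $v$ has divergence at least $\|v\|^2/2$ from the standard Gaussian, so the replacement contributes at least $\|\bar f\|^2$.

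Thus no replacement decreases the divergence. After $n$ replacements, the sum of the Gaussian observations is sufficient, which gives the right-hand side. ∎

### 6.3 Proof of Theorem 1(2)

Suppose $n=n_{\rm test}$ is finite. For a constant $C'$ to be chosen, put
$$\ell=\log(2Bn),\qquad\lambda=\lceil\exp(C'\ell^{2/3})\rceil,\qquad R=\max\{R_0,\sqrt{\lambda nB}\}.$$
The set $\mathcal S=\sqrt{\lambda n}\,\mathcal A$ lies in the ball of radius $R$. Since $\log R=O((1+C')\ell)$, a sufficiently large universal $C'$ ensures
$$2/\lambda\le\exp(-C\log^{2/3}R),$$
with $C$ as in Theorem 3.

Suppose that $\mathcal S$ supports an $R$-spread law. For the corresponding law of $f$, Lemma 6.2 and Theorem 3 give
$$\mathrm{KL}(\mathbb EP_f^n\,\|\,P_0^n)\le K(2/\lambda)\le1/10.$$
But the definition of $n$ puts these two laws at total variation distance at least $1/3$. By Pinsker's inequality their divergence is at least $2/9$, a contradiction.

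Lemma 6.1 therefore provides a library that captures $\mathcal A$ at $2\lambda n$. ∎

The same argument applies to the Gaussian sequence model.

**Corollary 6.3.** *Let $\mathcal S\subset\mathbb R^N$ be nonempty and lie in the ball of radius $R\ge2$ about the origin. Consider testing $\mathcal N(0,\mathrm{Id})$ against all $\mathcal N(x,\mathrm{Id})$, $x\in\mathcal S$, with both error probabilities at most $1/3$. For a universal constant $C$:*

1. *a test exists if, for some library, each $x\in\mathcal S$ has an index $j$ with $\|\Pi_{V_j}x\|^2\ge C\,\tau(\dim V_j,H_j)$;*
2. *if a test exists, then this condition holds with $\exp(-C\log^{2/3}R)$ in place of $C$.*

*Proof.* The first statement is classical. Reject when the squared norm of the projection of the observation onto some $V_j$ exceeds $\dim V_j+2\tau(\dim V_j,H_j+\log3)$. The level follows from $\Pr(\chi_D^2\ge D+2\sqrt{Dh}+2h)\le e^{-h}$ [19]. The power follows from Chebyshev's inequality.

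For the second statement, apply Lemma 6.1 to $\sqrt\lambda\,\mathcal S$, with $\lambda=\exp(C'\log^{2/3}R)$. Theorem 3 at time $1/\lambda$ excludes a spread law, as above. ∎

## 7. Discussion

For a fixed null law and a bounded density ratio, Theorem 1 answers both questions of Section 1.1 at the level of exponents.

- **Sample complexity.** It is governed by three quantities: the part of an alternative retained by a subspace, the dimension of that subspace, and the cost of selecting it.
- **Choice of learners.** Orthogonal series predictors suffice, provided that they are shrunk towards the baseline and selected from a suitable library. The library is fixed before any data are seen. The selected predictor need not approximate the true conditional law.

The result has the following limits.

- **Computation.** The library may be exponentially large, and the proof gives no efficient way to find it. More flexible learners may have a large computational advantage.
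- **Nuisance distributions.** The alternatives share one reference law $P_0$. The lower bound persists for any larger null containing $P_0$, but the matching conditional test needs the baseline to be known.
- **The remaining factors.** The two bounds match at the level of exponents when $B=n^{o(1)}$, and they concern constant error probabilities. We do not know whether $\exp(O(\log^{2/3}n))$ can be replaced by a power of $\log n$.

## Appendix A. Proof of Lemma 6.1

Assume that $\mathcal S$ supports no $R$-spread law. We first treat finite $\mathcal S$.

### A.1 A fractional cover

A pair $(V,H)$, with $H\ge1$ an integer, *covers* $x$ if $\|\Pi_Vx\|^2\ge\tau(\dim V,H)$. A pair covering any point of $\mathcal S$ has $H\le R^2$ and $\dim V\le R^4$.

Maximize the total mass of a nonnegative measure on $\mathcal S$ subject to the inequalities of Definition 5.1. There are finitely many distinct nontrivial constraints. The optimum is less than one, since otherwise we could normalize to an $R$-spread law. Duality gives pairs $(V_i,H_i)$ and weights $v_i\ge0$ with
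$$\sum_iv_ie^{-H_i}<R^{-9},\qquad\sum_{i\text{ covers }x}v_i\ge1\quad(x\in\mathcal S).$$
The total weight $v=\sum_iv_i$ lies in $[1,e^{R^2}]$.

### A.2 Rounding

Draw $m=\lceil vR^8\rceil$ indices independently, with probabilities $v_i/v$. The sum of $e^{-H_i}$ over the sample has mean at most $2/R$, so it exceeds one with probability at most $2/R$.

Put $O_i=\Pi_{V_i}/\tau(\dim V_i,H_i)$, so that $\|O_i\|\le1$. Call the sample *bad* if some $x\in\mathcal S$ has $\langle x,O_ix\rangle<\frac12$ for every sampled $i$. We bound its probability by double sampling, as for $\varepsilon$-nets [13].

Draw a second sample of size $m$. A fixed $x$ is covered by at least $R^8/2$ of its members with probability at least $\frac12$, by Chebyshev's inequality. So $\Pr(\text{bad})$ is at most twice the probability that some $x$ makes the first sample bad and is covered this often by the second.

Fix the $2m$ sampled indices. For a given $x$, label a position positive if $\langle x,O_ix\rangle\ge1$ and negative if $\langle x,O_ix\rangle<\frac12$, and ignore the rest. The vectors $(O_i,1)$ have norm at most $\sqrt2$. Their inner products with $(x\otimes x,-\frac34)$ have the sign of the label and absolute value at least $\frac14$.

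The perceptron bound [22] now gives a signed sum of at most $32(R^4+1)\le64R^4$ of these vectors that separates the labels. Hence there is a family of at most $(4m+1)^{64R^4}$ sets of positions, not depending on $x$, such that for each $x$ one of them contains all positive positions and no negative ones.

Swap corresponding members of the two samples independently, each with probability $\frac12$. A fixed set of at least $R^8/2$ positions ends up entirely in the second sample with probability at most $2^{-R^8/2}$. Therefore
$$\Pr(\text{bad})\le2(4m+1)^{64R^4}2^{-R^8/2}.$$
Since $\log(4m+1)=O(R^2)$, this is less than $\frac12$ for $R\ge R_0$. Some sample is thus a library with the required property.

### A.3 Infinite sets

Every finite subset of $\mathcal S$ now has such a library, with integer $H_j\le R^2$ and $D_j=\dim V_j\le R^4$. Each has at most $e^{R^2}$ members, so only finitely many lists $(D_j,H_j)_j$ occur.

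For each list, consider the families of vectors $(u_{jl})_{l\le D_j}$ satisfying $\|\sum_lc_lu_{jl}\|\le\|c\|$ for all $j$ and all $c\in\mathbb R^{D_j}$. They include all families of orthonormal bases, and they form a weakly compact set. For a fixed $x$, the condition
$$2\sum_l\langle u_{jl},x\rangle^2\ge\tau(D_j,H_j)\quad\text{for some }j$$
is weakly closed. Apply the finite intersection property in the disjoint union of these finitely many compact sets. It yields one family satisfying the condition for all $x\in\mathcal S$.

Let $V_j$ be the span of the $u_{jl}$, and discard zero spaces. Then $\dim V_j\le D_j$ and $\|\Pi_{V_j}x\|^2\ge\sum_l\langle u_{jl},x\rangle^2$, so this library has the required property. ∎
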